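\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Bp}{(\mathcal{B}_q)_+}
\newcommand{\Fam}{\mathcal{C}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{problem}[lemma]{Problem}

\title{Anticodes and maximum likelihood estimation\\ for contingency tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

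\begin{abstract}
\noindent
The maximum likelihood estimator in a discrete exponential family exists exactly when the sample is a set of uniqueness. Skalski and Stroi\'nski bounded the size of the smallest such set for the interactions of order at most $q$ among $k$ binary variables. We ask what determines this size in a contingency table of arbitrary shape. We prove that it equals the size of the largest set of cells of Hamming diameter at most $q$, up to a factor of at most $10k^{3/2}$, whatever the numbers of states of the variables. For variables with $s$ states this gives the exact exponential growth rate, which changes its form at $q=2k/s$. For fixed $s$ and even $q=o(k)$ we find the size up to a factor $1+o(1)$.
\end{abstract}

{\small
\noindent\textbf{Key words:} maximum likelihood, log-linear model, set of uniqueness, anticode, Rao bound.\\
\textbf{Mathematics Subject Classification (2020):} 62H17, 62F10, 05D05, 05B15.\par}

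\section{Introduction}

Log-linear models are the standard exponential families for categorical data, and in sparse tables their maximum likelihood estimator (MLE) often fails to exist. Conditions for its existence go back to Haberman~\cite{Hab}; see Fienberg and Rinaldo~\cite{FR} for their polyhedral form. Bogdan, Bosy and Skalski~\cite{BBS} gave the following version: the MLE exists if and only if no non-zero non-negative function from the model space vanishes on the sample. Such a sample is called a set of uniqueness.

Skalski and Stroi\'nski~\cite{SS} studied the smallest sets of uniqueness for the model of all interactions of order at most $q$ among $k$ binary variables. They built sets of size $O(k^{\lfloor q/2\rfloor})$ from the level sets near two opposite vertices of the cube. Their lower bound, logarithmic in $k$ for fixed $q$, expresses the most familiar obstruction to existence, namely a zero in a margin of the table.

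There is a second obstruction, of a metric nature. A classical dimension count shows that a set of uniqueness is at least as large as every \emph{anticode}, that is, every set of cells of Hamming diameter at most $q$. We ask the following question, which does not seem to have been considered.
\begin{quote}
\emph{In a table of arbitrary shape, is a large anticode the only thing that can force all sets of uniqueness to be large?}
\end{quote}
For the binary cube a positive answer can be extracted from work on voting polynomials~\cite{ABFR} and on Kleitman's diameter theorem~\cite{HKP}. It depends on the fact that a vertex of the cube has a single opposite vertex. With three states a cell already has $2^k$ opposite cells, and level sets give no saving over the order of the number of parameters.

We show that the answer is nevertheless positive for every table and every $q$, up to a factor polynomial in $k$ and independent of the numbers of states (Theorem~\ref{thm:main}). The construction uses the level sets of many small random subtables, and it spreads the zeros of a function from one level of the table to the next.

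Section~\ref{sec:level} presents the construction and the main theorem. Section~\ref{sec:extr} treats variables with equal numbers of states, for which we obtain the growth rate and sharper estimates. The longer proofs are collected in Section~\ref{sec:proofs}.

\subsection{Log-linear models}

Let $\bs=(s_1,\ldots,s_k)$, where $s_1\geq\ldots\geq s_k\geq2$ are integers, and put $v_i=s_i-1$. The set of cells is $\X=\Z_{s_1}\times\ldots\times\Z_{s_k}$. The \emph{weight} $|x|$ of a cell is the size of $\supp x=\{i:x_i\neq0\}$, so that $|x-y|$ is the Hamming distance. All logarithms are natural.

Let $\B_q\subset\R^\X$ be the linear span of the functions which depend on at most $q$ coordinates, and let $\Bp$ be the cone of its non-negative elements. Since $\one_{\{x_i=0\}}=1-\sum_{b\neq0}\one_{\{x_i=b\}}$, the space $\B_q$ is spanned by the monomials
\[
m_z(x)=\prod_{i\in\supp z}\one_{\{x_i=z_i\}},\qquad z\in\X,\quad |z|\leq q.
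\]
The log-linear model $e(\B_q)$ consists of the distributions on $\X$ proportional to $e^\varphi$ with $\varphi\in\B_q$. For $q=2$ it is the Ising model on the complete graph when the variables are binary, and the Potts model with general pair interactions otherwise.

\begin{definition}[{\cite[Sec.~2]{BBS}}]
A set $U\subset\X$ is of uniqueness for $\Bp$ if every $\varphi\in\Bp$ which vanishes on $U$ vanishes on $\X$.
\end{definition}

\begin{theorem}[{\cite[Theorem~2.2]{BBS}}]
The MLE in $e(\B_q)$ exists for a given sample if and only if the set of observed cells is of uniqueness for $\Bp$.
\end{theorem}

We write $u(\bs,q)$ for the least size of a set of uniqueness for $\Bp$. It is the least sample size at which the MLE can exist. When all $s_i$ equal $s$ we write $u_s(k,q)$. Thus $u_2(k,q)$ is the number $u(k,q)$ of~\cite{SS}.

\subsection{Anticodes}

Let $a(\bs,q)$, or $a_s(k,q)$ when all $s_i$ equal $s$, be the largest size of a set $D\subset\X$ such that $|x-y|\leq q$ for all $x,y\in D$. If $q=l+2d$ with integers $l,d\geq0$, then
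\begin{equation}\label{eq:D}
D_l=\{x\in\X:\ \text{at most $d$ of the coordinates $x_{l+1},\ldots,x_k$ are non-zero}\}
\end{equation}
is such a set. For equal numbers of states one of the sets $D_l$ is a largest anticode. This was proved by Kleitman~\cite{Kle} for $s=2$, and for larger $s$ by Ahlswede and Khachatrian~\cite{AK} and by Frankl and Tokushige~\cite{FT}. We use that theorem only in Remark~\ref{rem:latin}.

\subsection{Orthogonal arrays}

An orthogonal array of strength $q$ is a list of cells whose projection on any $q$ coordinates is uniform. Every $\varphi\in\B_q$ has the same mean over the list as over $\X$, so the list is a set of uniqueness for $\Bp$. To our knowledge, this is the only source of small sets of uniqueness available so far for non-binary tables. By Rao's bound~\cite{Rao}, an array of strength $2d$ on $s$ symbols has at least
\[
V_s(k,d)=\sum_{i=0}^d\binom ki(s-1)^i
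\]
rows. For most fixed $s,q\geq3$ it is unknown whether arrays with $O(k^{\lfloor q/2\rfloor})$ rows exist; see~\cite{HSS} and the recent summary in~\cite[Appendix~D]{KCF}. For large $q$ small arrays do not exist: Bierbrauer~\cite{Bie} showed that the number of rows is at least
\begin{equation}\label{eq:bier}
s^k\Bigl(1-\frac{(s-1)k}{s(q+1)}\Bigr).
\end{equation}
We shall see that sets of uniqueness attain Rao's bound asymptotically for every fixed even $q$, and that they can be exponentially smaller than~\eqref{eq:bier}.

\section{Level sets of boxes}\label{sec:level}

\subsection{Motivation}

The first lemma is the dimension count behind the bounds of Rao~\cite{Rao} and Delsarte~\cite{Del}. Aspnes, Beigel, Furst and Rudich~\cite{ABFR} used the square of a vanishing polynomial in the same way on the cube.

\begin{lemma}\label{lem:lower}
For every table and every $q$ we have $u(\bs,q)\geq a(\bs,q)$.
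\end{lemma}
\begin{proof}
Let $D$ have diameter at most $q$, and let $U\subset\X$ satisfy $|U|<|D|$. The characters $\chi_z(x)=\exp(2\pi\mathrm{i}\sum_jz_jx_j/s_j)$ are linearly independent. Hence some non-zero function $p=\sum_{z\in D}c_z\chi_z$ vanishes on $U$. In the sum
\[
|p|^2=\sum_{z,z'\in D}\operatorname{Re}\bigl(c_z\overline{c_{z'}}\,\chi_{z-z'}\bigr)
\]
every term depends on at most $q$ coordinates. So $|p|^2$ is a non-zero element of $\Bp$ which vanishes on $U$.
\end{proof}

On the cube the lemma is sharp.

\begin{proposition}\label{prop:binary}
Let $1\leq q<k$ and $d=\lfloor q/2\rfloor$. Then $u_2(k,q)=a_2(k,q)$. The common value is $V_2(k,d)$ for even $q$ and $2V_2(k-1,d)$ for odd $q$.
\end{proposition}

In particular $u_2(k,2)=k+1$ for $k\geq3$, as conjectured in~\cite[Sec.~3]{SS}. We do not claim Proposition~\ref{prop:binary} as new. Through the duality of Remark~\ref{rem:inertia}, it amounts to the results of~\cite{ABFR} on approximating the sign of the parity function and to the eigenvalue computation of Huang, Klurman and Pohoata~\cite[Sec.~2]{HKP}. A short proof is included in Section~\ref{sec:other}.

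Neither the equality nor the method extends to larger tables.

\begin{remark}\label{rem:latin}
A set of uniqueness for $q=2$ shows every pair of states in every two coordinates. Hence $u_s(k,2)=s^2$ if and only if there is an orthogonal array of strength $2$ with $s^2$ rows, that is, a family of $k-2$ mutually orthogonal Latin squares of order $s$; see~\cite{HSS}. By~\cite{AK}, $a_s(k,2)=s^2$ for $3\leq k\leq s+1$. Since there are no two orthogonal Latin squares of order $6$, we get $u_6(4,2)>a_6(4,2)$. Moreover, $u_s(s+1,2)=a_s(s+1,2)$ holds if and only if a projective plane of order $s$ exists.
\end{remark}

\begin{remark}
Fix $s\geq3$ and $q\geq1$. A set of uniqueness contains a cell of some weight $w\geq q$, since otherwise the monomials $m_z$ with $|z|=q$ vanish on it. The level set $\{x:|x|=w\}$ has $\binom kw(s-1)^w$ elements, which by unimodality is at least $\min\{\binom kq(s-1)^q,(s-1)^k\}$. So a set of uniqueness which is a union of level sets has $\Omega(k^q)$ elements.
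\end{remark}

\subsection{The smallest sets of uniqueness in an arbitrary table}

\begin{definition}
A box is a set $C=\prod_{i=1}^k(\{0\}\cup Y_i)$, where the sets $Y_i\subset\Z_{s_i}\setminus\{0\}$ may be empty. Its height $h(C)$ is the number of non-empty sets $Y_i$. Its level sets are $W_w(C)=\{x\in C:|x|=w\}$, $0\leq w\leq h(C)$. The depth of a cell $x$ in $C$ is $h(C)-|x|$.
\end{definition}

The next lemma is the symmetrization of Minsky and Papert~\cite{MP}, carried out in a box.

\begin{lemma}\label{lem:sym}
Let $C$ be a box and $\varphi\in\Bp$. There is a polynomial $P$ of degree at most $q$ such that $P(w)\geq0$ for $w=0,\ldots,h(C)$, with equality if and only if $\varphi$ vanishes on $W_w(C)$.
\end{lemma}
\begin{proof}
Choose a random cell $\xi_w$ as follows. Its support is a uniform $w$-element subset of $\{i:Y_i\neq\emptyset\}$, and on the support its coordinates are independent and uniform in the sets $Y_i$. The possible values of $\xi_w$ are exactly the cells of $W_w(C)$. We have $\E\,m_z(\xi_w)=0$ for $z\notin C$, and
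\[
\E\,m_z(\xi_w)=\binom{w}{|z|}\binom{h(C)}{|z|}^{-1}\prod_{i\in\supp z}|Y_i|^{-1}\qquad\text{for }z\in C.
\]
This is a polynomial in $w$ of degree $|z|$. Hence $P(w)=\E\,\varphi(\xi_w)$ has the required properties.
\end{proof}

The following consequence is the two-vertex argument of~\cite[Sec.~3.1]{SS}, with unequal numbers of levels at the two ends.

\begin{lemma}\label{lem:poles}
Let $0\leq t\leq q$. Suppose that $\varphi\in\Bp$ vanishes at the cells of a box $C$ which have weight less than $t$ or depth at most $q-t$. Then $\varphi$ vanishes on $C$.
\end{lemma}
\begin{proof}
Let $h=h(C)$. If $h\leq q$, every cell of $C$ is of one of the two kinds. If $h>q$, the polynomial of Lemma~\ref{lem:sym} has the $q+1$ distinct roots $0,\ldots,t-1$ and $h-q+t,\ldots,h$. Hence it is zero.
\end{proof}

Many boxes are needed to cover the cells of a large weight $t$. However, once the lower levels of the whole table are known to consist of zeros, each of these boxes has to be sampled only down to the depth $q-t$. This trade-off is the basis of our construction.

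\begin{proposition}\label{prop:construction}
Let $q<k$ and let $\Fam_0,\ldots,\Fam_q$ be families of boxes, possibly empty. Suppose that for each $t=0,\ldots,q$ the set $U$ contains
\begin{enumerate}
\item[(i)] every cell which has depth at most $q-t$ in some box from $\Fam_t$;
\item[(ii)] every cell of weight $t$ which lies in no box from $\Fam_t$.
\end{enumerate}
Then $U$ is of uniqueness for $\Bp$.
\end{proposition}
\begin{proof}
Let $\varphi\in\Bp$ vanish on $U$. We show by induction on $t\leq q$ that $\varphi$ vanishes at all cells of weight $t$. Assume this for the weights less than $t$. By~(i) and Lemma~\ref{lem:poles}, $\varphi$ vanishes on each box from $\Fam_t$. By~(ii), it also vanishes at the remaining cells of weight $t$. This completes the induction. Now apply Lemma~\ref{lem:sym} to the box $\X$. Its polynomial has the roots $0,\ldots,q$, so $\varphi=0$.
\end{proof}

For $1\leq q<k$ define
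\begin{equation}\label{eq:Lambda}
F(\theta)=\theta^{-q}\prod_{i=1}^k\max\{\theta s_i,\ 1+v_i\theta^2\},
\qquad
\Lambda=\Lambda(\bs,q)=\min_{0<\theta\leq1}F(\theta).
\end{equation}
The minimum exists because $F$ is continuous and tends to infinity at $0$. The identity
\begin{equation}\label{eq:switch}
1+v_i\theta^2-\theta s_i=(1-\theta)(1-v_i\theta)
\end{equation}
shows that the $i$th maximum equals $\theta s_i$ if $v_i\theta\geq1$, and $1+v_i\theta^2$ if $v_i\theta\leq1$. We can now answer the question from the Introduction.

\begin{theorem}\label{thm:main}
For every table and every $1\leq q<k$,
\begin{equation}\label{eq:main}
\frac{\Lambda}{\sqrt{52k}}\ \leq\ a(\bs,q)\ \leq\ u(\bs,q)\ \leq\ \Lambda\left(2+\log\min\left\{\binom kq,\ \frac{|\X|}{\Lambda}\right\}\right).
\end{equation}
In particular,
\[
a(\bs,q)\leq u(\bs,q)\leq10\,k^{3/2}\,a(\bs,q).
\]
\end{theorem}

For $q=0$ and $q=k$ we trivially have $u(\bs,q)=a(\bs,q)$. The proof of Theorem~\ref{thm:main} is probabilistic and occupies Section~\ref{sec:proofmain}. The product in~\eqref{eq:Lambda} appears in it twice: as the generating function of the depths in a random box, and as a Chernoff bound for the sizes of the anticodes~\eqref{eq:D}.

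\begin{remark}\label{rem:inertia}
By linear programming duality, $U$ is of uniqueness for $\Bp$ if and only if some $f\in\R^\X$ orthogonal to $\B_q$ is strictly positive outside $U$; cf.~\cite{Hab}. The Hermitian matrix with the entries $\sum_xf(x)\chi_{z-z'}(x)$ then vanishes wherever $|z-z'|\leq q$, and its eigenvalues are the numbers $|\X|f(x)$. At most $|U|$ of them are non-positive. Cvetkovi\'c's inertia bound says that, for any Hermitian matrix with this zero pattern, the number of non-positive eigenvalues is at least $a(\bs,q)$. Kleitman's theorem is proved in this way in~\cite{HKP}, where it is also noted that the analogous distance-dependent matrix gives only a weaker bound over larger alphabets. By Theorem~\ref{thm:main}, a suitable matrix makes the inertia bound sharp up to the factor $10k^{3/2}$ in every Hamming space.
\end{remark}

\section{Extremal properties for equal numbers of states}\label{sec:extr}

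In this section all variables have $s$ states and $v=s-1$. Put
\[
H_s(\alpha)=\alpha\log v-\alpha\log\alpha-(1-\alpha)\log(1-\alpha).
\]

\begin{corollary}\label{cor:rate}
Let $1\leq q<k$. Then $\Lambda=e^{kH_s(q/(2k))}$ for $q\leq2k/s$, and $\Lambda=s^kv^{q-k}$ for $q\geq2k/s$. Consequently, if $s$ is fixed, $k\to\infty$ and $q/k\to\delta$, then
\[
\frac1k\log u_s(k,q)\ \longrightarrow\
\begin{cases}
H_s(\delta/2),&0\leq\delta\leq2/s,\\
\log s-(1-\delta)\log(s-1),&2/s\leq\delta\leq1.
\end{cases}
\]
\end{corollary}
\begin{proof}
On $[1/v,1]$ the function $F(\theta)=s^k\theta^{k-q}$ increases. On $(0,1/v]$ we have $F(\theta)=\theta^{-q}(1+v\theta^2)^k$. This expression decreases until $v\theta^2=q/(2k-q)$ and increases afterwards. The turning point lies in $(0,1/v]$ exactly when $q\leq2k/s$, and the value there is $e^{kH_s(q/(2k))}$. Otherwise the minimum is $F(1/v)=s^kv^{q-k}$. The limit follows from~\eqref{eq:main}.
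\end{proof}

The second regime does not occur on the cube. For $s\geq3$ and $1-1/s<\delta<1$, the smallest sets of uniqueness occupy an exponentially small fraction of the table, whereas by~\eqref{eq:bier} an orthogonal array needs $\Omega(s^k)$ rows.

\subsection{Sharper bounds for low orders}

Below the transition point the polynomial factor can be removed for even $q$.

\begin{theorem}\label{thm:even}
Let $s\geq3$ and $1\leq d\leq k/s$. Put $\sigma=d/(k-d+1)$ and $\rho=v\sigma$, so that $\rho<1$. Then
\[
V_s(k,d)\leq u_s(k,2d)\leq V_s(k,d)\left(1+\frac{\rho\,\bigl(3+4\log(1/\sigma)\bigr)}{(1-\rho)^2}\right).
\]
\end{theorem}

For fixed odd $q$ the random construction loses a logarithm, so we use an explicit set. Its shape is borrowed from Alon's decomposition of the complete hypergraph into complete multipartite hypergraphs~\cite{Alon}.

\begin{theorem}\label{thm:odd}
If $2d+1\leq k$, then $u_s(k,2d+1)\leq s^{2d+1}\binom kd$.
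\end{theorem}

Both theorems are proved in Section~\ref{sec:other}. Together with Theorem~\ref{thm:main} they give the following picture.

\begin{theorem}\label{thm:summary}
Fix $s\geq3$. In statements 1--3, $k$ tends to infinity.
\begin{enumerate}
\item If $q$ is fixed, then $u_s(k,q)=\Theta(k^{\lfloor q/2\rfloor})$.
\item If $q=o(k)$ is even, then $u_s(k,q)=(1+o(1))V_s(k,q/2)$. For the Potts model, $u_s(k,2)=(s-1)k+O(\log k)$.
\item If $q/k\to\delta\in(0,2/s)$, then $u_s(k,q)=\Theta\bigl(V_s(k,\lfloor q/2\rfloor)\bigr)$.
\item If $2k/s\leq q<k$ and $r=k-q$, then
\[
\frac{1}{13\sqrt r\,(s-1)^r}\leq\frac{u_s(k,q)}{s^k}\leq\frac{2+r\log(s-1)}{(s-1)^r}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The number $u_s(k,q)$ is non-decreasing in $q$. By Lemma~\ref{lem:lower}, it is at least the size $V_s(k,\lfloor q/2\rfloor)$ of a Hamming ball. This gives the lower bounds in 1--3.

(1): The upper bound is Theorem~\ref{thm:odd}.

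(2): Apply Theorem~\ref{thm:even}. Here $\sigma\to0$, so $\rho\log(1/\sigma)\to0$. For $q=2$ we have $\sigma=1/k$ and $V_s(k,1)=vk+1$.

(3): For $d=\lceil q/2\rceil$ the numbers $\sigma$ and $\rho$ converge to limits in $(0,1)$. Thus $u_s(k,q)=O(V_s(k,d))$ by Theorem~\ref{thm:even}. It remains to note that $V_s(k,d)\leq(1+v/\sigma)V_s(k,d-1)$.

(4): By Corollary~\ref{cor:rate}, $\Lambda=s^kv^{-r}$. Hence~\eqref{eq:main} gives the upper bound. It also gives the lower bound when $k\leq3r$, because $\sqrt{156}<13$. Let $k>3r$. The product of $\Z_s^{k-3r}$ with an anticode of diameter at most $2r$ in $\Z_s^{3r}$ has diameter at most $q$. Since $2r\geq2\cdot3r/s$, we get
\[
u_s(k,q)\geq s^{k-3r}a_s(3r,2r)\geq s^{k-3r}\,\frac{s^{3r}v^{-r}}{\sqrt{156r}}.\qedhere
\]
\end{proof}

Statement 4 shows another difference from the binary case. By Proposition~\ref{prop:binary}, $u_2(k,k-r)/2^k\to1/2$ for every fixed $r\geq1$. With three or more states the corresponding fraction decays exponentially in $r$, uniformly in $k$.

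We have not determined the best factor in Theorem~\ref{thm:main}, nor the leading constant for odd orders.

\begin{problem}
Is $u(\bs,q)/a(\bs,q)$ bounded by an absolute constant? Is $u_3(k,3)=(6+o(1))k$?
\end{problem}

\section{Proofs}\label{sec:proofs}

\subsection{The main theorem}\label{sec:proofmain}

We need an estimate for sums of independent indicators, which is proved in Section~\ref{sec:other}.

\begin{lemma}\label{lem:local}
Let $Z$ be a finite sum of independent Bernoulli variables with success probabilities in $(0,1/2]$, and let $d=\lfloor\E Z\rfloor$. Then $\Prob(Z=d)\geq1/\sqrt{52(2d+1)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The middle inequality in~\eqref{eq:main} is Lemma~\ref{lem:lower}. Fix $\theta\in(0,1]$ with $F(\theta)=\Lambda$.

\medskip\noindent
Step 1: a random box.\\
Independently for each $i$, choose a random integer $n_i\in\{\lfloor v_i\theta\rfloor,\lceil v_i\theta\rceil\}$ with mean $v_i\theta$. Then choose $Y_i$ uniformly among the $n_i$-element sets of non-zero states. Let $C$ be the resulting box. Each non-zero state belongs to $Y_i$ with probability $\theta$, so
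\begin{equation}\label{eq:cover}
\Prob(x\in C)=\theta^{|x|},\qquad x\in\X.
\end{equation}
The depth of $x\in C$ is the number of indices $i$ with $Y_i\neq\emptyset$ and $x_i=0$. Therefore
\[
\sum_{x\in C}\theta^{h(C)-|x|}=\prod_{i=1}^k\gamma(n_i),\qquad\text{where }\gamma(0)=1\text{ and }\gamma(n)=n+\theta\text{ for }n\geq1.
\]
If $v_i\theta\geq1$, then $n_i\geq1$ and $\E\gamma(n_i)=v_i\theta+\theta=\theta s_i$. If $v_i\theta<1$, then $n_i\in\{0,1\}$ and
\[
\E\gamma(n_i)=1-v_i\theta+v_i\theta(1+\theta)=1+v_i\theta^2.
\]
Let $c_j$ be the expected number of cells of depth $j$ in $C$. By independence and~\eqref{eq:switch},
\begin{equation}\label{eq:depth}
\sum_{j\geq0}c_j\theta^j=\theta^q\Lambda.
\end{equation}

\medskip\noindent
Step 2: the upper bound for $u(\bs,q)$.\\
We use the standard method of random covering with alterations; see~\cite{AS}. Put
\[
L=\log\min\left\{\binom kq,\ \frac{|\X|}{\Lambda}\right\},\qquad N_t=\lceil L\theta^{-t}\rceil\leq(L+1)\theta^{-t}.
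\]
Here $L\geq0$, since $\Lambda\leq F(1)=|\X|$. Let $C_1,C_2,\ldots$ be independent copies of $C$ and let $\Fam_t=\{C_1,\ldots,C_{N_t}\}$. Let $U$ consist of the cells listed in Proposition~\ref{prop:construction}. Then $U$ is always of uniqueness.

The sequence $N_t$ is non-decreasing. Hence the box $C_n$ contributes its cells of depth $j$ under~(i) only if $j\leq q$ and $n\leq N_{q-j}$. By~\eqref{eq:depth}, the expected number of cells of type~(i) is at most
\[
\sum_{j=0}^qc_jN_{q-j}\leq(L+1)\theta^{-q}\sum_{j=0}^qc_j\theta^j\leq(L+1)\Lambda.
\]
By~\eqref{eq:cover}, a cell of weight $t\leq q$ is of type~(ii) with probability $(1-\theta^t)^{N_t}\leq e^{-L}$. Each cell of weight at most $q$ is supported in some set of $q$ coordinates, so there are at most $\binom kqs_1\cdots s_q$ such cells. Also $\Lambda\geq s_1\cdots s_q$, as one sees by bounding the first $q$ maxima in~\eqref{eq:Lambda} from below by $\theta s_i$ and the others by $1$. Thus the number of cells of weight at most $q$ does not exceed
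\[
\min\left\{\binom kq\Lambda,\ |\X|\right\}=e^L\Lambda,
\]
and the expected number of cells of type~(ii) is at most $\Lambda$. We conclude that $u(\bs,q)\leq\E|U|\leq(L+2)\Lambda$.

\medskip\noindent
Step 3: the conditions at the minimum of $F$.\\
For $1\leq i\leq k$ and $0\leq l\leq k$ define
\[
p_i=\frac{v_i\theta^2}{1+v_i\theta^2},\qquad
\mu_l=l+2\sum_{i>l}p_i,\qquad
F_l(\tau)=\tau^{l-q}s_1\cdots s_l\prod_{i>l}(1+v_i\tau^2).
\]
The sequence $p_i$ is non-increasing, and $\theta F_l'(\theta)/F_l(\theta)=\mu_l-q$. Let $j_0$ be the number of indices with $v_i\theta>1$, and $j_1$ the number of indices with $v_i\theta\geq1$.

By~\eqref{eq:switch}, $F=F_{j_0}$ in a left neighbourhood of $\theta$. Minimality gives $\mu_{j_0}\leq q$. If $\theta=1$, then $v_i=1$ and $p_i=1/2$ for all $i>j_0$, so $\mu_{j_0}=k>q$, a contradiction. Hence $\theta<1$. In a right neighbourhood of $\theta$ we have $F=F_{j_1}$, and so $\mu_{j_1}\geq q$.

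Let $j$ be the smallest integer in $[j_0,j_1]$ with $\mu_j\geq q$. If $j=j_0$, then $\mu_j=q$. Otherwise $\mu_{j-1}<q$ and $\mu_j-\mu_{j-1}=1-2p_j<1$. Moreover, $v_i\theta\geq1$ for $i\leq j$ and $v_i\theta\leq1$ for $i>j$. It follows that
\begin{equation}\label{eq:j}
q\leq\mu_j<q+1,\qquad j\leq q,\qquad F_j(\theta)=\Lambda,\qquad p_i\leq\tfrac12\ \text{ for }i>j.
\end{equation}

\medskip\noindent
Step 4: the lower bound for $a(\bs,q)$.\\
Choose $l\in\{j,j+1\}$ such that $q-l=2d$ is even. By~\eqref{eq:j}, $d\geq0$. Let $Z$ be a sum of independent Bernoulli variables with the success probabilities $p_{l+1},\ldots,p_k$. Counting the cells of the anticode $D_l$ which have exactly $d$ non-zero coordinates after the $l$th, we obtain
\begin{equation}\label{eq:count}
a(\bs,q)\geq s_1\cdots s_l\sum_{\substack{S\subset\{l+1,\ldots,k\}\\|S|=d}}\ \prod_{i\in S}v_i=F_l(\theta)\,\Prob(Z=d).
\end{equation}
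We claim that
\begin{equation}\label{eq:claim}
d\leq\E Z<d+1\qquad\text{and}\qquad F_l(\theta)\geq\Lambda\sqrt{(2d+1)/k}.
\end{equation}
If $l=j$, then $\E Z=(\mu_j-j)/2\in[d,d+\frac12)$. Also $F_l(\theta)=\Lambda$ and $2d+1\leq q+1\leq k$, so~\eqref{eq:claim} holds.

If $l=j+1$, then $p_l+\E Z=(\mu_j-j)/2\in[d+\frac12,d+1)$. As $p_l\leq\frac12$, the first part of~\eqref{eq:claim} follows. The number $p_l$ is the largest term of the sum $\sum_{i\geq l}p_i\geq d+\frac12$, so $2p_l\geq(2d+1)/k$. Using $s_l=1+v_l\geq2\sqrt{v_l}$, we get
\[
\frac{F_l(\theta)}{\Lambda}=\frac{\theta s_l}{1+v_l\theta^2}\geq2\sqrt{p_l(1-p_l)}\geq\sqrt{2p_l}\geq\sqrt{\frac{2d+1}{k}}.
\]
This proves~\eqref{eq:claim}. Now~\eqref{eq:count}, \eqref{eq:claim} and Lemma~\ref{lem:local} give $a(\bs,q)\geq\Lambda/\sqrt{52k}$, which completes the proof of~\eqref{eq:main}.

Finally, for $k\geq2$ we have $2+\log\binom kq\leq2+(k-1)\log2\leq1.35k$. Since $1.35\sqrt{52}<10$, the last assertion follows.
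\end{proof}

\subsection{Other proofs}\label{sec:other}

\begin{proof}[Proof of Proposition~\ref{prop:binary}]
Let $d'=q-d$. Since $q<k$, the $q+2$ nodes
\[
0<1<\ldots<d'<k-d<\ldots<k
\]
are distinct. Let $U$ be the union of the level sets of $\X$ at every second node, namely at $d'-1,d'-3,\ldots$ and at $k-d,k-d+2,\ldots$

Let $\varphi\in\Bp$ vanish on $U$, and let $P$ be the polynomial of Lemma~\ref{lem:sym} for the box $\X$. Its divided difference over the nodes,
\[
\sum_w\frac{P(w)}{\prod_{w'\neq w}(w-w')},
\]
is zero because $\deg P\leq q$. The denominators alternate in sign, $P$ vanishes at every second node, and $P\geq0$ at the others. Hence $P$ vanishes at all nodes, so $P=0$ and $\varphi=0$. Thus $U$ is of uniqueness, and
\[
|U|=\sum_{i\geq0}\left[\binom{k}{d'-1-2i}+\binom{k}{d-2i}\right].
\]
For even $q$ this is $V_2(k,d)=|D_0|$. For odd $q$ it is $2V_2(k-1,d)=|D_1|$, by Pascal's rule. So $u_2(k,q)\leq|U|\leq a_2(k,q)$, and Lemma~\ref{lem:lower} gives equality.
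\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:even}]
The lower bound is Lemma~\ref{lem:lower} for the ball $D_0$. For the upper bound we take the random box of Step~1 with $\theta=1/v$. All sets $Y_i$ are then singletons. The box has $\binom ki$ cells of depth $i$, and it contains a given cell $x$ with probability $v^{-|x|}$.

Apply Proposition~\ref{prop:construction} with $q=2d$. For $t\leq d$ take $\Fam_t=\emptyset$. These values of $t$ contribute exactly $V_s(k,d)$ cells. For $t=d+j$ with $1\leq j\leq d$, let $\Fam_t$ consist of $\lceil2jv^{d+j}\log(1/\sigma)\rceil$ independent random boxes.

The ratio $\binom k{i-1}/\binom ki=i/(k-i+1)$ is at most $\sigma$ for $i\leq d$ and at least $\sigma$ for $i\geq d$. Since $\sigma<1/v\leq1/2$, this gives
\[
\sum_{i\leq d-j}\binom ki\leq2\sigma^j\binom kd,\qquad\binom k{d+j}\leq\sigma^{-j}\binom kd.
\]
For $t=d+j$, the number of cells of type~(i) is therefore at most
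\[
\bigl(2j\log(1/\sigma)+1\bigr)v^{d+j}\cdot2\sigma^j\binom kd=\bigl(4j\log(1/\sigma)+2\bigr)\rho^j\binom kdv^d.
\]
A cell of weight $d+j$ is of type~(ii) with probability at most $\sigma^{2j}$. The expected number of such cells is thus at most
\[
\binom k{d+j}v^{d+j}\sigma^{2j}\leq\rho^j\binom kdv^d.
\]
We add these bounds over $j$, using $\binom kdv^d\leq V_s(k,d)$ and $\sum_{j\geq1}\rho^j\leq\sum_{j\geq1}j\rho^j=\rho/(1-\rho)^2$. This bounds the expected size of the set of uniqueness by the expression in the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:odd}]
Let $q=2d+1$. A set $J\subset\{1,\ldots,k\}$ cuts $\{1,\ldots,k\}$ into consecutive intervals $I_1,\ldots,I_{2|J|+1}$. Those with even indices are the singletons of $J$, and those with odd indices are the gaps, which may be empty. Let $U$ consist of the cells which are constant on each of these intervals for some $J$ with $|J|\leq d$. Enlarging $J$ refines the partition, so we may take $|J|=d$ when counting. Hence $|U|\leq s^{2d+1}\binom kd$.

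Let $\varphi=\sum_{|z|\leq q}\alpha_zm_z\in\Bp$ vanish on $U$. The \emph{pattern} of $z$ is the sequence of its non-zero coordinates, read from left to right. For a sequence $b=(b_1,\ldots,b_t)$ of non-zero states, let $T_b$ be the sum of the coefficients $\alpha_z$ over all $z$ with the pattern $b$. For the empty sequence, $T_b=\varphi(0)=0$. We prove $T_b=0$ for $t\geq1$ by downward induction on $t$. The case $t>q$ is trivial.

Let $1\leq t\leq q$ and $|J|=\lfloor t/2\rfloor$. For $S\subset\{1,\ldots,t\}$, let $x^{J,S}$ be the cell which equals $b_l$ on $I_l$ for $l\in S$ and equals $0$ elsewhere. It belongs to $U$. Say that $z$ \emph{fits} $J$ if $\supp z$ is contained in $I_1\cup\ldots\cup I_t$, meets each of these $t$ intervals, and all non-zero coordinates of $z$ in $I_l$ equal $b_l$. By inclusion and exclusion,
\[
\sum_{S\subset\{1,\ldots,t\}}(-1)^{t-|S|}m_z(x^{J,S})=\one_{\{z\text{ fits }J\}}.
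\]
Multiplying by $\alpha_z$ and summing over $z$ and $J$, we obtain
\begin{equation}\label{eq:fit}
\sum_z\alpha_z\,n(z)=0,
\end{equation}
where $n(z)$ is the number of sets $J$ of size $\lfloor t/2\rfloor$ which $z$ fits.

If $z$ fits $J$, then $J\subset\supp z$, because every singleton of $J$ is among $I_1,\ldots,I_t$. For $J\subset\supp z$, whether $z$ fits $J$ depends only on the pattern of $z$ and on the ranks of the elements of $J$ in $\supp z$. Hence $n(z)$ depends only on the pattern of $z$. By the induction hypothesis, the terms of~\eqref{eq:fit} with $|z|>t$ sum to zero. If $|z|<t$, then $n(z)=0$. If $|z|=t$, then each interval must contain exactly one element of $\supp z$, so $n(z)=1$ when $z$ has the pattern $b$, and $n(z)=0$ otherwise. Thus~\eqref{eq:fit} reads $T_b=0$.

Finally, $\sum_{x\in\X}\varphi(x)=\sum_z\alpha_zs^{k-|z|}$ is a linear combination of the numbers $T_b$, so it is zero. As $\varphi\geq0$, we conclude that $\varphi=0$.
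\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $M=\max_n\Prob(Z=n)$, and let $Z'$ be the sum of $Z$ and an independent variable uniform on $(0,1)$. The density of $Z'$ is at most $M$, so $\Prob(|Z'-\E Z'|>y)\geq1-2My$. Since $\operatorname{Var}Z\leq\E Z<d+1$, we get
\[
d+1+\frac1{12}\geq\operatorname{Var}Z'\geq\int_0^{1/(2M)}2y(1-2My)\,dy=\frac1{12M^2}.
\]
Hence $M\geq(12d+13)^{-1/2}\geq(13(2d+1))^{-1/2}$.

By Darroch's theorem~\cite{Dar}, a sum of independent Bernoulli variables has a mode at the floor or at the ceiling of its mean. So $M$ equals $\Prob(Z=d)$ or $\Prob(Z=d+1)$. Let $p_i$ be the success probabilities, and let $e_n$ be the $n$th elementary symmetric polynomial of the odds $p_i/(1-p_i)$. Then $\Prob(Z=n)=e_n\prod_i(1-p_i)$. We have $(d+1)e_{d+1}\leq e_1e_d$ and $e_1\leq2\E Z<2(d+1)$. Therefore $\Prob(Z=d+1)\leq2\Prob(Z=d)$, and so $\Prob(Z=d)\geq M/2$.
\end{proof}

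\end{document}
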